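\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{remark}{\textit{Remark}}[section]
\newtheorem{lemma}{\textit{Lemma}}[section]
\newtheorem{proposition}{\textit{Proposition}}[section]
\newtheorem{definition}{\textit{Definition}}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sign}{\operatorname{sign}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{An exponential threshold for spurious optimality\\ in Gaussian rank-one $\ell_1$ matrix sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
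We count the spurious local minima of the $\ell_1$ loss used to recover a positive semidefinite matrix of size $n$ and rank one from $m$ noiseless Gaussian measurements. With the least-squares loss, $O(n)$ measurements are known to remove all such minima. We show that with the $\ell_1$ loss they last until $m$ is about $2^n$. Assume that $m\ge n^{C_0}$, where $C_0$ is an absolute constant. With probability tending to one as $n\to\infty$, there are sharp spurious local minima if $m=o(2^n/n)$, and there are no spurious local minima if $m/(n2^n)\to\infty$. In the first regime, their number is $\sqrt{2^n/m}$ up to a factor of $n$. The known absence of spurious local minima for the fully observed $\ell_1$ problem therefore does not extend to Gaussian measurements in that regime, even if only strict local minima are considered.
\end{abstract}

\section{Introduction}

Much of the theory of nonconvex low-rank recovery rests on showing that there are no spurious local minima, that is, that every local minimum is global. Consider a unit vector $y\in\R^n$ and the measurements $\langle A_i,yy^T\rangle$, $i=1,\ldots,m$. Throughout, the $A_i$ are independent standard Gaussian vectors in the space of symmetric matrices with the trace inner product. Their diagonal entries have variance $1$ and their other entries have variance $1/2$; this is the Gaussian orthogonal ensemble (GOE). Bhojanapalli, Neyshabur and Srebro \cite{bns} proved that the \textit{least-squares} problem
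\begin{equation}
\inf_{x\in\R^n}~\sum_{i=1}^m\langle A_i,xx^T-yy^T\rangle^2
\end{equation}
has no spurious local minima with high probability once $m$ exceeds a constant times $n$. Josz, Ouyang, Zhang, Lavaei and Sojoudi \cite{josz} asked whether guarantees of this kind hold for the \textit{least-absolute value} problem, which is better suited to outliers. In rank one and without noise, it reads
\begin{equation}\label{eq:lav}
\inf_{x\in\R^n}~f(x),\qquad f(x):=\sum_{i=1}^m\left|\langle A_i,xx^T-yy^T\rangle\right|.
\end{equation}

They studied the fully observed loss $\sum_{i,j}|x_ix_j-y_iy_j|$. In their terminology, a continuous function is \textit{global} if it has no spurious local minima, and \textit{weakly global} if it has no spurious strict local minima, be they points or compact sets. They proved that the fully observed loss is weakly global. It is in fact global: a gap in the original argument was addressed in \cite{guan,joszlai}. A nonnegative variant with missing and corrupted entries is treated in \cite{fattahi}.

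One might expect the same of \eqref{eq:lav} for moderately large $m$. The mean of $f$ is proportional to $\|xx^T-yy^T\|$, which is a global function. With $O(n)$ measurements, $f$ has no spurious stationary points near $\pm y$ \cite{li,charisopoulos}. Ma and Fattahi \cite{ma} showed further that its stationary points of bounded norm, other than $\pm y$, lie close to the origin, where $f$ is strongly concave along $y$. As far as we know, it was open whether any of them are local minima. The goal of this paper is to prove the following answer. A local minimum $x$ is called \textit{sharp} if $f(x')\ge f(x)+c\|x'-x\|$ for some $c>0$ and all $x'$ near $x$.

\begin{proposition}\label{prop:main}
There is an absolute constant $C_0$ with the following property. Let $m=m(n)\ge n^{C_0}$ and let $\epsilon_n>0$ tend to zero. With probability tending to one as $n\to\infty$:
\begin{enumerate}
\item If $m=o(2^n/n)$, then $f$ has at least $\epsilon_n\sqrt{2^n/(nm)}$ sharp spurious local minima. In particular, $f$ is not weakly global.
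\item The function $f$ has at most $\epsilon_n^{-1}\sqrt{n2^n/m}$ spurious local minima. In particular, $f$ is global if $m/(n2^n)\to\infty$.
\end{enumerate}
\end{proposition}

Thus a guarantee of the form ``$f$ is global with high probability for all $m\ge m_0(n)$'' does hold, but the best possible $m_0(n)$ is $2^n$ up to a factor $n^{1+o(1)}$. If $m$ is a polynomial in $n$ of sufficiently high degree, then $f$ has $2^{n/2+O(\log n)}$ spurious local minima with high probability, while least squares on the same data has none.

\begin{remark}
We prove nothing for $m<n^{C_0}$, and we do not optimize $C_0$. The minima that we find satisfy $\|x\|^2=(1+o(1))\sqrt{\pi n/(2m)}$ and $|y^Tx|\le 2n\|x\|/\sqrt m$, so they are useless as estimates of $y$. We do not claim that they attract any particular algorithm.
\end{remark}

The closest work is that of Wang, D\'iaz and Jiang \cite{wang} on $\ell_1$ phase retrieval, where the measurement matrices have rank one. For fixed $n\ge4$ and $m\to\infty$, they show that sharp spurious local minima exist with limiting probability at least $0.136$. They conjecture that other nonsmooth low-rank problems behave similarly, and leave open the regime where $n$ grows. Like them, we use the Kac--Rice formula and a second moment to count points where $n$ residuals vanish. In the smooth setting, this method is familiar from spin glasses \cite{abc,subag}. Here the dimension grows and the minima form clusters of exponential and very uneven sizes. We give each minimum a weight that evens out the clusters, and we control pairs within a cluster by reducing to an inequality in one variable.

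Section \ref{sec:vertex} counts minima in a Poisson model of $f$ near the origin. Section \ref{sec:application} applies this count to matrix sensing, and Section \ref{sec:conclusion} concludes. The longer proofs are in Section \ref{sec:appendix}.

\section{Notion of regular vertex}\label{sec:vertex}

The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, $\phi$ is the standard normal density, and $\mu:=\sqrt{2/\pi}$. The letters $C,c$ denote positive absolute constants that may change from line to line and do not depend on $C_0$. A quantity is \textit{moderate} if its norm is at most $n^C$, and \textit{negligible} if its norm is at most $n^Cm^{-c}$. We write $\approx$ when a difference is negligible. Finitely many such bounds occur, and $C_0$ is chosen so that all the negligible ones tend to zero. We always take $n$ large. In this section, $n^{C_0}\le m\le 2^n$.

Let $\cH$ be the space of symmetric matrices $B$ with $y^TBy=0$, and let $X^\circ$ denote the orthogonal projection of $X$ onto $\cH$. Let $\Pi=\{(B_i,b_i)\}$ be a Poisson process on $\cH\times\R$ whose intensity is the product of the standard Gaussian measure and the Lebesgue measure. Let $W$ be an independent standard Gaussian vector in $\cH$. Its compression $W_0$ to $y^\perp$ is a GOE matrix of size $n-1$, with eigenvalues $\lambda_1,\ldots,\lambda_{n-1}$. Fix $\beta\in[\sqrt m/2,\sqrt m]$ and set
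\[
\sigma:=\sqrt m/2,\qquad S:=\sigma(W+\beta yy^T),\qquad \cI:=[\sqrt n,\sqrt n+1].
\]
All estimates will be uniform in $\beta$.

An atom $i$ is \textit{active} at a symmetric matrix $X$ if $\langle B_i,X\rangle=b_i$. A \textit{slope} at $X$ is a matrix
\begin{equation}\label{eq:slope}
K=\sum_i(u_i-\one_{b_i<0})B_i,
\end{equation}
where $u_i=1$ if $b_i<\langle B_i,X\rangle$, $u_i=0$ if $b_i>\langle B_i,X\rangle$, and $u_i\in[0,1]$ if $i$ is active. The sum is almost surely finite. Slopes are the subgradients of a convex piecewise linear function whose mean is $\|X^\circ\|^2/2$.

\begin{definition}
We say that $(\Pi,W)$ is regular if:
\begin{enumerate}
\item[(R1)] for all $X,X'\in\cH$ of norm at most $m$, and all slopes $K$ at $X$ and $K'$ at $X'$,
\[
\|K'-K-(X'-X)\|\le n^7(1+\|X'-X\|)^{1/2};
\]
\item[(R2)] $\|W\|\le n^2$ and $|\lambda_j-\lambda_k|\ge n^{-3}$ for all $j\ne k$.
\end{enumerate}
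\end{definition}

\begin{proposition}[Concentration of slopes]\label{prop:slopes}
With probability $1-o(1)$, (R1) holds with $n^6$ in place of $n^7$.
\end{proposition}

For $x\ne0$, we write
\[
a:=\|x\|^2,\qquad v:=x/\|x\|,\qquad t:=y^Tv,\qquad \lambda:=a/\sigma .
\]

\begin{definition}
We say that $x$ is a regular vertex if $(\Pi,W)$ is regular, $\lambda\in\cI$, $|t|\le n/\beta$, and:
\begin{enumerate}
\item[(V1)] the set $I$ of atoms active at $xx^T$ has $n$ elements, and $|x^TB_ix-b_i|\ge n^{-2}\|B_i\|$ for $i\notin I$;
\item[(V2)] the matrix $J$ with rows $(B_iv)^T$, $i\in I$, has its singular values in $[n^{-4},3\sqrt n]$;
\item[(V3)] $Kx=Sx$ for a slope $K$ at $xx^T$ with $n^{-2}\le u_i\le1-n^{-2}$ for all $i\in I$.
\end{enumerate}
\end{definition}

\begin{proposition}[Clusters]\label{prop:clusters}
A regular vertex satisfies $K/\sigma\approx\lambda vv^T$ and $Wv\approx\lambda v-\beta ty$. There is a unique $j$ with $\lambda\approx\lambda_j$, and $v$ is at negligible distance from a unit eigenvector of $W_0$ for $\lambda_j$.
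\end{proposition}
\begin{proof}
Apply (R1) to $0$ and $(xx^T)^\circ$, and note that $\|xx^T-(xx^T)^\circ\|=at^2$ is negligible. This gives the first relation, and (V3) gives the second. Project the second onto $y^\perp$ and use (R2).
\end{proof}

We then say that $x$ belongs to \textit{cluster} $j$, and we set
\begin{equation}
\Delta(x):=\prod_{k\ne j}|\lambda_j-\lambda_k|,\qquad h(x):=\beta\lambda^{1-n}\Delta(x),\qquad \cZ:=\sum_x h(x).
\end{equation}
All sums over $x$ run over regular vertices. The following heuristic explains the weight $h$, and is not used in the proofs. Near a cluster, the kinks contribute an average curvature of about $\lambda$ in each direction. The total curvature is $\lambda-\lambda_k$ along the $k$th eigenvector, and about $-\beta$ along $y$. The mean number of vertices should be the ratio of the two determinants, which is $1/h$. This ratio is largest near $\lambda=\sqrt n$, where it is roughly $2^{n/2}/\beta$. Each cluster should thus contribute about $2$ to $\cZ$, one for each sign of $x$.

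Let $\nu$ be the number of eigenvalues of $W_0$ in $\cI$.

\begin{lemma}\label{lemma:first}
It holds that $\E\cZ=(2+o(1))\E\nu$ and $\E\sum_xh(x)^2\le Cn^{3/2}\sqrt{m/2^n}$.
\end{lemma}

\begin{lemma}\label{lemma:second}
It holds that $\E\sum_{x'\ne\pm x}h(x)h(x')\le(4+o(1))\E\nu^2+C\sqrt n\log n$.
\end{lemma}

\begin{proposition}[Number of regular vertices]\label{prop:count}
If $m=o(2^n/n)$ and $\epsilon_n\to0$, then with probability $1-o(1)$ there are at least $\epsilon_n\sqrt{2^n/(nm)}$ regular vertices.
\end{proposition}
\begin{proof}
By eigenvalue rigidity \cite{eyy}, with probability $1-O(n^{-3})$ the number of eigenvalues of $W_0$ in any interval is within $n^{1/4}$ of the integral of $\pi^{-1}(2(n-1)-\lambda^2)_+^{1/2}$ over it. Hence $\E\nu=(1+o(1))\sqrt n/\pi$ and $\E\nu^2=(1+o(1))(\E\nu)^2$. The terms $x'=\pm x$ contribute $2\E\sum h^2=o(n)$ to $\E\cZ^2$. The two lemmas thus give $\E\cZ^2\le(1+o(1))(\E\cZ)^2$. By the Chebyshev and Markov inequalities, with probability $1-o(1)$ we have $\cZ\ge c\sqrt n$ and $\sum h^2\le\epsilon_n^{-1/2}n^{3/2}\sqrt{m/2^n}$. By the Cauchy--Schwarz inequality, there are at least $\cZ^2/\sum h^2$ regular vertices.
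\end{proof}

\section{Application to matrix sensing}\label{sec:application}

Let $q:=m/\sqrt{2\pi}$. The change of variables
\[
\Theta(x):=\frac{x}{\sqrt{q+(y^Tx)^2}}
\]
is a diffeomorphism from $\R^n$ onto $\{z:|y^Tz|<1\}$. In the next statement, $\Pi$ comes from the few measurements whose value is close to zero, and $S$ comes from the others.

\begin{proposition}\label{prop:transfer}
Let $n^{C_0}\le m\le2^n$. One can couple $A_1,\ldots,A_m$ with $(\Pi,W)$ and with a random number $\beta$ independent of $(\Pi,W)$ so that, with probability $1-o(1)$, we have $\beta\in[\sqrt m/2,\sqrt m]$ and $\Theta$ maps every regular vertex to a sharp spurious local minimum of $f$.
\end{proposition}

The upper bound must account for all local minima, sharp or not. It is proved directly for $f$.

\begin{proposition}\label{prop:upper}
Let $m\ge n^{C_0}$ and let $\mathcal N$ be the number of spurious local minima of $f$. There is an event $\mathcal E$ of probability $1-o(1)$ such that
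\[
\E[\mathcal N\one_{\mathcal E}]\le(1+o(1))\sqrt{\frac{\pi n2^n}{8m}}.
\]
\end{proposition}

Conditioning on $\beta$, Propositions \ref{prop:count} and \ref{prop:transfer} give the first part of Proposition \ref{prop:main}. Proposition \ref{prop:upper} and Markov's inequality give the second part.

\begin{remark}
In \cite{josz}, the $\ell_1$ loss is approximated by $\ell_p$ losses with $p\downarrow1$, and it is shown that a locally uniform limit of global functions is weakly global. Consequently, whenever $f$ has a sharp spurious local minimum, the differentiable function $\sum_i|\langle A_i,xx^T-yy^T\rangle|^p$ has a spurious local minimum for all $p>1$ close enough to $1$. How close depends on the instance.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

In noiseless rank-one Gaussian sensing, replacing squares by absolute values moves the sample size beyond which spurious local minima are absent from order $n$ to $2^{n+O(\log n)}$. In the range $n^{C_0}\le m\ll2^n/n$, an explanation of the success of local search must therefore use more than the location of local minima, such as the size of their basins or the choice of step size. The range $m<n^{C_0}$, the exact polynomial factor in the threshold, higher ranks, and noise of fixed size are not covered here.

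\section{Appendix}\label{sec:appendix}

\subsection{Tools}

\paragraph{Kac--Rice formula.} Let $\xi$ be a random vector with a density. Let $\Psi(z,\xi)\in\R^d$ be smooth, with $z$ in an open subset of $\R^d$, and assume that $\xi\mapsto\Psi(z,\xi)$ is affine and onto for each $z$. Then the zeros of $\Psi(\cdot,\xi)$ are almost surely nondegenerate, and for every Borel function $F\ge0$,
\begin{equation}\label{eq:kr}
\E\sum_{z:\,\Psi(z,\xi)=0}F(z,\xi)=\int\E\big[F(z,\xi)\,|\det\partial_z\Psi|\,\delta_0(\Psi)\big]\,dz .
\end{equation}
Here $\E[\,\cdot\,\delta_0(\Psi)]$ is the conditional expectation on the affine space $\{\Psi(z,\cdot)=0\}$ times the density of $\Psi(z,\xi)$ at $0$. This is Sard's theorem and the coarea formula for the two projections of the manifold $\{\Psi=0\}$; see \cite[Section 13.2]{bcss} and \cite[Chapter 6]{aw}.

To apply \eqref{eq:kr}, we fix the active indices and the signs of the other residuals, so that the stationarity equations are affine in the data. We put the sign conditions in $F$ and sum over all choices. In the Poisson model, only the finitely many atoms with $|b_i|\le m\|B_i\|$ matter. By the Mecke formula \cite[Chapter 4]{last}, the expected sum over $r$-tuples of distinct atoms equals the integral over $r$ \textit{extra atoms} added to $\Pi$.

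\paragraph{GOE identities.} Let $G_N$ be a GOE matrix of size $N$ and $\kappa_N:=\sqrt\pi/\Gamma(N/2)$. The unit sphere of $\R^N$ has area $2\kappa_N\pi^{(N-1)/2}$. The joint density of the eigenvalues gives, for $F\ge0$,
\begin{equation}\label{eq:goe}
\E\sum_{\lambda\in\operatorname{sp}G_N}F(\lambda,\operatorname{sp}G_N\setminus\{\lambda\})
=\kappa_N\int\phi(\lambda)\,\E\big[|\det(\lambda-G_{N-1})|\,F(\lambda,\operatorname{sp}G_{N-1})\big]d\lambda .
\end{equation}
Applying this twice, ordered pairs of distinct eigenvalues of $W_0$ have intensity
\begin{equation}\label{eq:pair}
\kappa_{n-1}\kappa_{n-2}\,\phi(\lambda)\phi(\lambda')\,|\lambda-\lambda'|~\E|\det(\lambda-G_{n-3})\det(\lambda'-G_{n-3})| .
\end{equation}
Let $M_N(\lambda):=\E\det(\lambda-G_N)^2$. In our normalization, \cite[Lemma 2.3]{kosters} states that
\[
\sum_{N\ge0}\frac{2^NM_N(\lambda)}{N!}z^N=\frac{\exp(2\lambda^2z/(1+z))}{(1-z)^{5/2}(1+z)^{1/2}} .
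\]
Since $\operatorname{Re}\,z/(1+z)\le1/2$ in the unit disc, Cauchy's formula on $|z|=1-1/N$ yields $M_N(\lambda)\le C2^{-N}N!\,N^{3/2}e^{\lambda^2}$. The duplication formula for $\Gamma$ then gives, for all real $\lambda$,
\begin{equation}\label{eq:M}
\begin{gathered}
\kappa_{n-1}M_{n-2}\le Cn^{3/2}\,\Gamma(n/2)\,e^{\lambda^2},\\
\kappa_{n-1}\kappa_{n-2}M_{n-3}\le Cn^{3/2}e^{\lambda^2},\qquad
\kappa_{n-1}\kappa_{n-2}M_{n-4}\le Cn^{1/2}e^{\lambda^2}.
\end{gathered}
\end{equation}
In particular, \eqref{eq:pair} is at most $Cn^{3/2}|\lambda-\lambda'|$. Integrating it,
\begin{equation}\label{eq:gap}
\mathbb P\Big(\|W_0\|>n^2/2~\text{ or }~\min_{j\ne k}|\lambda_j-\lambda_k|<2n^{-3}\Big)=O(n^{-2}).
\end{equation}
Finally, the Gram determinant of $k$ independent standard Gaussian vectors in $\R^N$ is a product of independent $\chi^2$ variables with $N,\ldots,N-k+1$ degrees of freedom.

\subsection{Proof of Proposition \ref{prop:slopes}}

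With probability $1-o(1)$, no atom has both $\|B_i\|>2n$ and $|b_i|\le m\|B_i\|$. We may thus discard the atoms with $\|B_i\|>2n$. For fixed $X,X'\in\cH$ of norm at most $m$, the difference $K'-K$ is then a Poisson sum of terms of norm at most $2n$. The expected number of terms is at most $\|X'-X\|$, and the mean is $\E[\langle B,X'-X\rangle B]+o(1)=X'-X+o(1)$.

Take a $1/n$-net of the ball of radius $m$. It has $e^{O(n^3)}$ points because $m\le2^n$. Bernstein's inequality in each coordinate and a union bound give, with probability $1-o(1)$,
\[
\|K'-K-(X'-X)\|\le Cn^{7/2}\|X'-X\|^{1/2}+Cn^5
\]
for all pairs of net points. For a net point $X$, the number of atoms with $|\langle B_i,X\rangle-b_i|\le2$ is Poisson with mean at most $4$. With probability $1-o(1)$, all these numbers are at most $Cn^3$. Any slope at a point within $1/n$ of $X$ then differs from the slope at $X$ by at most $Cn^4$. \qed

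\subsection{Proof of Lemma \ref{lemma:first}}

We apply \eqref{eq:kr} to the equations $x^TB_ix=b_i$ $(i\in I)$ and $Kx=Sx$, in the unknowns $x$ and $(u_i)_{i\in I}$. The absolute Jacobian is $(2a)^n(\det J)^2$. Integrating over the $b_i$ removes the first $n$ equations. For a GOE matrix $G$, the vector $Gv$ has covariance $\Sigma:=(\mathrm{Id}+vv^T)/2$. The vectors $B_iv$ and $Wv$ have covariance $\Sigma-t^2yy^T\approx\Sigma$, so $\E(\det J)^2=(1+o(1))2^{1-n}n!$. Dividing by the $n!$ orderings of $I$, we obtain for $r\in\{1,2\}$
\[
\E\sum_xh(x)^r=(1+o(1))\int2a^n\,\E^*\big[h(x)^r\,\one_{x\text{ is a regular vertex}}\,\delta_0(Sx-Kx)\big]dx .
\]
Under $\E^*$, the $u_i$ are uniform on $[0,1]$, and the Gaussian law of the extra matrices $B_i$ is reweighted by $(\det J)^2/\E(\det J)^2$.

This weight has $L^2$ norm $O(n)$. Without it, (V2) fails with probability $O(n^{-7/2})$, by the Gaussian bound on the largest singular value and the bound $C\epsilon\sqrt n$ on the probability that the smallest one is below $\epsilon$ \cite{edelman}. By Cauchy--Schwarz, (V2) and $\max_{i\in I}\|B_i\|\le2n$ hold under $\E^*$ with probability $1-o(1)$. So do (V1) and the bounds on the $u_i$, which fail with probability $O(1/n)$. So does (R1), by Proposition \ref{prop:slopes}.

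On these events, which do not involve $W$, the equation $Sx=Kx$ prescribes a value $Wv\approx\lambda v-\beta ty$. The density of $Sx-Kx$ at $0$ is therefore
\[
(1+o(1))\,(\sigma\sqrt a)^{-n}\,\pi^{-(n-1)/2}\,\phi(\lambda)\,e^{-\beta^2t^2}.
\]
The compression $W'$ of $W$ to $\{v,y\}^\perp$ is a GOE matrix of size $n-2$, independent of $Wv$ and of the other entries of $W$. Given $Wv$, those other entries have norm at most $n^2/2$ with probability $1-o(1)$. Whenever $W$ is moderate, the spectrum of $W_0$ is at negligible distance from $\{\lambda\}\cup\operatorname{sp}W'$. Under (R2), it follows that $\Delta(x)=(1+o(1))|\det(\lambda-W')|$.

Write $dx=a^{n/2}\,d\lambda\,dv/(2\lambda)$. The image of $dv$ under $v\mapsto t$ is $(2+o(1))\kappa_{n-1}\pi^{(n-2)/2}dt$ for $|t|\le n/\beta$. Integrating over $t$,
\begin{equation}\label{eq:first}
\E\sum_xh(x)^r\le(2+o(1))\,\kappa_{n-1}\int_{\cI}(\beta\lambda^{1-n})^{r-1}\phi(\lambda)\,\E|\det(\lambda-W')|^r\,d\lambda .
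\end{equation}
For $r=1$, the right-hand side is $(2+o(1))\E\nu$ by \eqref{eq:goe}. The reverse inequality holds once the last expectation is restricted to the event that $\|W'\|\le n^2/2$ and that the points of $\{\lambda\}\cup\operatorname{sp}W'$ are $2n^{-3}$ apart. By \eqref{eq:goe} and \eqref{eq:gap}, this restriction costs $O(1/n)$, while $\E\nu\ge c\sqrt n$.

For $r=2$, combine \eqref{eq:first} and \eqref{eq:M} with $\Gamma(n/2)\le Cn^{-1/2}(n/2e)^{n/2}$ and with the bound $\lambda^{1-n}e^{\lambda^2/2}\le C\sqrt n\,(e/n)^{n/2}$ on $\cI$. \qed

\subsection{Proof of Lemma \ref{lemma:second}}

Let $x$ and $x'\ne\pm x$ be regular vertices. Primes denote quantities attached to $x'$. Set $X:=xx^T$ and
\[
\rho:=x^Tx',\qquad \omega:=\sqrt{aa'-\rho^2},\qquad Y:=\tfrac12(xx'^T+x'x^T),
\]
\[
D:=\|X'-X\|,\qquad D^\circ:=\|(X'-X)^\circ\|,\qquad E:=(X'-X)^\circ/D^\circ .
\]
Then $D^2=(a'-a)^2+2\omega^2$ and $D^\circ\approx D$. When $\omega>0$, define a unit vector $e\perp v$ by $x'=(\rho v+\omega e)/\sqrt a$, and put $\tilde t:=y^Te$. Write
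\[
K'-K=\sum_ic_iB_i,\qquad c_i:=u_i'-u_i,\qquad g_i:=\langle B_i,E\rangle,\qquad T:=\sum_ic_ig_i,\qquad V:=\sum_ic_i^2 .
\]
Each term of $T$ is nonnegative. Since $S$ is symmetric, (V3) implies that
\begin{equation}\label{eq:sym}
\langle K'-K,Y\rangle=0 .
\end{equation}

\paragraph{Step 1: geometry of a pair.} If the clusters differ, Proposition \ref{prop:clusters} gives $v^Tv'\approx0$ and $|\tilde t|\le2n/\beta$. If they agree, we may replace $x'$ by $-x'$ and assume that $v'\approx v$. We claim that in this case
\begin{equation}\label{eq:moderate}
I\ne I',\qquad\text{and}\qquad D,~~1/\omega,~~\|K'-K\|,~~1/T,~~1/V,~~\beta\tilde t\quad\text{are moderate.}
\end{equation}
Let $d:=x'-x$, so that $\|d\|/\|x\|$ is negligible. Write $K=X+\Xi$ and $K'=X'+\Xi'$. By (R1), $\Xi/\sigma$ is negligible and $\|\Xi'-\Xi\|\le2n^7(1+D)^{1/2}$. Subtracting the two equations (V3) gives
\[
(L+\beta yy^T)\,d=(\Xi'-\Xi)x'/\sigma\qquad\text{for some matrix}\quad L\approx W-\lambda\,\mathrm{Id}-2\lambda vv^T .
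\]
The matrix $L$ is moderate. Its compression to $y^\perp$ has a moderate inverse, by (R2) and Proposition \ref{prop:clusters}. Taking a Schur complement, so does $L+\beta yy^T$. Hence $D\le3\|x\|\|d\|\le n^C(1+D)^{1/2}$. It follows that $D$, $\|K'-K\|$ and $\|x\|\|d\|$ are moderate. The $y$-component of the same equation shows that $\beta\|x\||y^Td|$ is moderate.

Active matrices $B_i$ are moderate, by (R1) applied at a single point. If $I=I'$, then $d^TB_i(x+x')=0$ for all $i\in I$. The matrix with rows $(B_i(x+x'))^T/(2\|x\|)$ is at negligible distance from $J$, so it is invertible and $d=0$, a contradiction. There is thus an atom $i\in I'\setminus I$. By (V1)--(V3), it satisfies $D^\circ|g_i|\ge n^{-2}\|B_i\|\ge n^{-6}$ and $|c_i|\ge n^{-2}$. Therefore $D^\circ\ge n^{-2}$, $TD^\circ\ge n^{-8}$ and $V\ge n^{-4}$.

Next, $X'-X=(a'-a)Y/\rho+O(\omega)$. By \eqref{eq:sym}, $TD^\circ=\langle K'-K,X'-X\rangle\le C\omega\|K'-K\|$, so $1/\omega$ is moderate. Finally, $\omega e=\|x\|(d-(v^Td)v)$ shows that $\beta\tilde t$ is moderate. This proves \eqref{eq:moderate}.

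\paragraph{Step 2: a formula for pairs.} We apply \eqref{eq:kr} to the two systems at $x$ and $x'$ together. Suppose that $|I\cap I'|=k<n$. The Mecke formula adds $2n-k$ extra atoms, with the factor $1/(k!(n-k)!^2)$. Each of the $k$ shared atoms must also satisfy $\langle B_i,X'-X\rangle=0$, which contributes the density $1/(\sqrt{2\pi}D^\circ)$. The expected sum of $h(x)h(x')$ over either class of pairs is therefore
\[
\int4(aa')^n\sum_{k<n}w_k(D^\circ)\,\E_k\big[\cJ\,h(x)h(x')\,\one\,\delta_0(Sx-Kx)\,\delta_0(Sx'-K'x')\big]\,dx\,dx',
\]
where $\one$ indicates that $(x,x')$ is a pair of regular vertices of that class, and
\[
w_k(D):=\binom nk^2\frac{k!}{(\sqrt{2\pi}D)^k},\qquad \cJ:=\frac{(\det J)^2(\det J')^2}{(2^{1-n}n!)^2}.
\]
Under $\E_k$, the atoms with $c_i\ne0$ fall into three independent groups. Below, the $U_i,U_i'$ are independent and uniform on $[0,1]$.
\begin{itemize}
\item Atoms of $\Pi$ that separate $X$ from $X'$. Their $g_i$ form a Poisson process of intensity $D^\circ|g|\phi(g)\,dg$, and $c_i=\sign g_i$.
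\item The $2(n-k)$ atoms active at one point only. Their $g_i$ are independent standard normal variables, and $c_i=U_i\sign g_i$.
\item The $k$ shared atoms, for which $g_i=0$ and $c_i=U_i'-U_i$.
\end{itemize}
Given $(c,g)$, the components of these $B_i$ in $\cH\cap E^\perp$ are independent standard Gaussian vectors.

The two vector equations amount to \eqref{eq:sym}, $Wv=Kv/\sigma-\beta ty$, and $P_{v^\perp}We=\zeta$, where $P$ denotes an orthogonal projection and
\begin{equation}\label{eq:zeta}
\zeta:=P_{v^\perp}\Big(\frac{\sqrt a}{\sigma\omega}(K'-K)x'+\frac{Ke}{\sigma}-\beta\tilde ty\Big).
\end{equation}
This linear change of equations contributes the factor $\sigma^{1-2n}\omega^{1-n}$. It also shows that the surjectivity needed for \eqref{eq:kr} holds, since $v,e,y$ are linearly independent, some $c_i$ is nonzero, and $Y^\circ$ is not parallel to $E$.

The covariance of $(Wv,P_{v^\perp}We)$ differs negligibly from its GOE value, and the prescribed values are moderate by Step 1. Their density is thus
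\[
(1+o(1))\,\pi^{-(2n-3)/2}\,\phi(\lambda)\,e^{-\beta^2t^2}\,\phi(e^T\zeta)\,e^{-\|\zeta_\perp\|^2},\qquad \zeta_\perp:=\zeta-(e^T\zeta)e .
\]
Moreover, $dx\,dx'=\frac14\omega^{n-3}\,da\,da'\,d\rho\,dv\,de$. In the relevant range, the image of $dv\,de$ is $(4+o(1))\kappa_{n-1}\kappa_{n-2}\pi^{(2n-5)/2}\,dt\,d\tilde t$. Up to a factor $1+o(1)$, the expected sum is therefore
\begin{multline}\label{eq:two}
4\kappa_{n-1}\kappa_{n-2}\int\frac{aa'\,da\,da'\,d\rho}{\sigma\omega^2}\,\frac{\beta^2\,dt\,d\tilde t}{\pi}\,\phi(\lambda)e^{-\beta^2t^2}\\
\times\sum_{k<n}w_k(D^\circ)\,\E_k\Big[\cJ\,\Delta(x)\Delta(x')\,\one\,\phi(e^T\zeta)e^{-\|\zeta_\perp\|^2}\,\delta_0(\langle K'-K,Y\rangle)\Big],
\end{multline}
with $W$ conditioned on the prescribed values. Let $\cL:=\{v,e,y\}^\perp$ and $N:=n-3$. The compression $W''$ of $W$ to $\cL$ is still a GOE matrix of size $N$, independent of all the other variables.

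\paragraph{Step 3: different clusters.} Here $aa'/\omega^2\approx1$ and $\zeta\approx\lambda'e-\beta\tilde ty$. The spectrum of $W_0$ is at negligible distance from $\{\lambda,\lambda'\}\cup\operatorname{sp}W''$. By (R2),
\[
\Delta(x)\Delta(x')=(1+o(1))(\lambda-\lambda')^2\,|\det(\lambda-W'')\det(\lambda'-W'')| .
\]
We have $\E_0\cJ=1+o(1)$. For $k\ge1$, the rows of $J$ are independent centered Gaussian vectors with covariance at most $\Sigma$, and similarly for $J'$. The Jensen and Cauchy--Schwarz inequalities give $\E_k\cJ\le Cn^2$. Since $w_k(D^\circ)\le(n^2/\sigma)^k$, we get $\sum_kw_k\E_k\cJ=1+o(1)$.

Condition on the extra atoms, which we may assume moderate, and on the $g_i$ of the separating atoms. Outside an event of probability $e^{-m^c}$, the number of separating atoms is $\mu D^\circ$ and the sum of their $|g_i|$ is $D^\circ$, up to negligible relative errors. Then $\langle K'-K,Y\rangle$ is Gaussian with mean $(1+o(1))\rho(a'-a)+O(n^C\sigma)$ and variance $(1+o(1))\varsigma^2$, where
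\[
\varsigma^2:=\tfrac12\mu\,aa'\sqrt{a^2+a'^2}\ge c\sigma^3 .
\]
Its density at $0$ is at most $(1+o(1))\varsigma^{-1}\phi\big((1-o(1))\rho(a'-a)/\varsigma\big)$. The integral of this bound over $\rho$ is $(1+o(1))/|a-a'|$. On the exceptional event, (R1) still forces at least one separating atom, so the conditional density is at most $1$. That event adds at most $me^{-m^c}=o(1/|a-a'|)$ to the integral.

After integrating over $t$ and $\tilde t$, we find that \eqref{eq:two} is at most $4+o(1)$ times the integral of \eqref{eq:pair} over $\cI^2$. That integral equals $\E[\nu(\nu-1)]$.

\paragraph{Step 4: the same cluster.} We use the polar coordinates $a'-a=D\cos\vartheta$ and $\sqrt2\,\omega=D\sin\vartheta$, with $\vartheta\in(0,\pi)$. By \eqref{eq:moderate}, we may assume that $D$, $1/D$, $1/\sin\vartheta$, $T$, $1/T$, $1/V$ and $\beta\tilde t$ are moderate. Then
\begin{equation}\label{eq:polar}
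\frac{aa'\,da\,da'\,d\rho}{\sigma\omega^2}=(1+o(1))\,\frac{a\,d\lambda\,dD\,d\vartheta}{\sin\vartheta}.
\end{equation}
Since $D^\circ\le D$ and $D^\circ\approx D$, replacing $D^\circ$ by $D$ in $w_k$ and in the law of $(c,g)$ costs a factor at most $1+o(1)$. That law then depends only on $k$ and $D$.

We have $Y/a\approx vv^T$ and $E\approx\cos\vartheta\,vv^T+\sin\vartheta\,(ve^T+ev^T)/\sqrt2$. Thus \eqref{eq:sym} gives $T\approx\sqrt2\sin\vartheta\;e^T(K'-K)v$. Define
\[
\eta:=\frac{\sqrt2\,\lambda}{D\sin\vartheta},\qquad w:=\frac{\lambda T}{D\sin^2\vartheta},\qquad \xi:=\eta\sum_ic_iP_{\cL}B_iv .
\]
As $Ke/\sigma$ is negligible, \eqref{eq:zeta} yields $e^T\zeta\approx w$, $P_\cL\zeta\approx\xi$, and
\[
\|\zeta_\perp\|^2\approx\|\xi\|^2+\big(\eta\,y^T(K'-K)v-\beta\tilde t\big)^2 .
\]
Fix a small absolute constant $\delta>0$, to be given by Lemma \ref{lemma:key}. We integrate out the variables in four stages.

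\medskip\noindent\textit{(a) The matrix $W''$.} By (R2), both $\Delta(x)$ and $\Delta(x')$ equal $1+o(1)$ times the absolute value of
\[
\det\begin{pmatrix}\lambda-w&-\xi^T\\-\xi&\lambda-W''\end{pmatrix}
=(\lambda-w)\det(\lambda-W'')-\|\xi\|^2\det\big(\lambda-W''|_{\xi^\perp}\big).
\]
By \eqref{eq:M}, the average over $W''$ of $\kappa_{n-1}\kappa_{n-2}\phi(\lambda)\phi(w)\Delta(x)\Delta(x')\one$ is at most
\begin{equation}\label{eq:stagea}
C\sqrt n\,e^{(\lambda^2-w^2)/2}\big(n(\lambda-w)^2+\|\xi\|^4\big)
\le C\sqrt n\,\exp\Big(\frac{\lambda^2-w^2}2+\delta\lambda|w-\lambda|+\delta\|\xi\|^2\Big).
\end{equation}

\medskip\noindent\textit{(b) The off-diagonal blocks.} Condition on $(c,g)$ and on the compressions of the $B_i$ to the three-dimensional space $\cL^\perp$. The blocks $Z_i:=P_\cL B_iP_{\cL^\perp}$ still have independent $N(0,1/2)$ entries. We claim that
\begin{equation}\label{eq:stageb}
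\E\big[\cJ\,\one_{\text{(V2) at }x,x'}\,e^{-(1-\delta)\|\xi\|^2}\big]\le C(k+1)^2\big(1+(1-\delta)\eta^2V\big)^{-N/2}.
\end{equation}
The three columns of $J$ that correspond to $\cL^\perp$ are now fixed. Under (V2), their Gram determinant is at most $(9n)^3$. Projecting the other columns on the orthogonal complement of these three gives $(\det J)^2\le(9n)^32^{-N}(\det Q)^2$, where $Q$ is an $N\times N$ matrix with independent standard normal entries. Define $Q'$ likewise, so that $\cJ\le C(\det Q\det Q')^2/N!^2$.

The pairs formed by corresponding columns of $Q$ and $Q'$ are independent and identically distributed, with a cross-covariance of rank at most $l:=\min(k,N)$. After orthogonal changes of rows, the last $N-l$ rows of each matrix are independent of all other rows. Integrate these out, and apply Cauchy--Schwarz to the two remaining Gram determinants. This gives
\[
\E(\det Q\det Q')^2\le(N-l)!^2\prod_{j=N-l+1}^Nj(j+2)\le(k+1)^2N!^2 .
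\]

The factor $e^{-(1-\delta)\|\xi\|^2}$ has mean $(1+(1-\delta)\eta^2V)^{-N/2}$. Reweighting by it only reduces the variance of $\sum_ic_iZ_iv$. If $(\tilde Z_i)$ has the reweighted law, then $(\tilde Z_i+c_i\xi_0v^T)$ has the original law, for a suitable independent centered Gaussian vector $\xi_0\in\cL$. This changes $Q$ and $Q'$ by matrices of rank at most one, so each determinant is an affine function of $\xi_0$. Centered jointly Gaussian variables $\ell,\ell'$ with covariance $r$ satisfy
\[
\E(1+\ell)^2(1+\ell')^2=1+\E\ell^2+\E\ell'^2+4r+\E\ell^2\,\E\ell'^2+2r^2\ge1-2|r|+3r^2\ge\tfrac23 .
\]
Hence the reweighting multiplies $\E(\det Q\det Q')^2$ by at most $3/2$, which proves \eqref{eq:stageb}.

\medskip\noindent\textit{(c) The compressions to $\cL^\perp$, and $t,\tilde t$.} Given $(c,g)$, the variable $\langle K'-K,Y\rangle$ is Gaussian with mean $T\langle E,Y\rangle$ and variance $V(\|Y^\circ\|^2-\langle E,Y\rangle^2)$. Its density at $0$ is
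\begin{equation}\label{eq:stagec}
\frac{1+o(1)}{a\sqrt V\sin\vartheta}\,\phi\Big(\frac{T\cot\vartheta}{\sqrt V}\Big).
\end{equation}
Given also \eqref{eq:sym}, the variable $y^T(K'-K)v$ is Gaussian with negligible mean and variance $(1+o(1))V/2$. The mean of $\exp(-(\eta\,y^T(K'-K)v-\beta\tilde t)^2)$ is therefore at most
\[
C(1+\eta^2V)^{-1/2}\exp\big(-\beta^2\tilde t^2/(2+2\eta^2V)\big).
\]
The integral of this bound against $\beta^2e^{-\beta^2t^2}dt\,d\tilde t$ is at most $C$.

\medskip\noindent\textit{(d) The angle.} The integral of \eqref{eq:stagec} against $a\,d\vartheta/\sin\vartheta$ is at most $(1+o(1))/T$. It remains to bound the other factors independently of $\vartheta$. Put $r:=T/D$. We have $\eta^2\ge2n/D^2$ and $w\ge\lambda r$. Since $1/r$ is moderate, $1/r\le2e^{\delta\lambda^2(1-r)_+}$. It follows that
\[
\frac1r\exp\Big(\frac{\lambda^2-w^2}2+\delta\lambda|w-\lambda|\Big)\le2e^{n\Lambda(r)},
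\]
where
\[
\Lambda(r):=\min\Big\{1-r+3\delta|1-r|,~~4\delta+\min_{0\le\theta\le1}\Big(\frac{1+\theta^2}2-\theta r\Big)\Big\}.
\]
For the first bound in $\Lambda$, use $(\lambda^2-w^2)/2\le\lambda(\lambda-w)$ and then monotonicity in $w$. For the second, use $|w-\lambda|\le w+\lambda$, add the nonnegative term $n\theta(w/\lambda-r)$, and maximize over $w$. Both use $n\le\lambda^2\le(1+o(1))n$.

\medskip
Combining \eqref{eq:two}, \eqref{eq:polar} and (a)--(d), the pairs in a common cluster contribute at most
\[
C\sqrt n\int_{n^{-C}}^{n^C}\mathcal R(D)\,\frac{dD}D,\qquad
\mathcal R(D):=\sum_{k<n}(k+1)^2w_k(D)\,\E_k\Big[e^{n\Lambda(T/D)}\Big(1+\frac{2(1-\delta)nV}{D^2}\Big)^{-N/2}\Big].
\]
This is $O(\sqrt n\log n)$ by the next lemma, which completes the proof. \qed

\begin{lemma}\label{lemma:key}
There is an absolute constant $\delta>0$ such that $\mathcal R(D)=O(1)$ uniformly over $D\ge n^{-C}$.
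\end{lemma}

\subsection{Proof of Lemma \ref{lemma:key}}

Let $g$ be standard normal and let $U,U'$ be uniform on $[0,1]$, all independent. By the description of the three groups of atoms, for $\alpha,b\ge0$ we have
\[
\E_ke^{-\alpha V-bT}=e^{-DP}L_0^kL_1^{2(n-k)},
\]
where
\[
P:=\E\big[|g|(1-e^{-\alpha-b|g|})\big],\qquad L_0:=\E e^{-\alpha(U-U')^2},\qquad L_1:=\E e^{-\alpha U^2-bU|g|}.
\]
Put $s:=n/D$, so that
\[
w_k(D)=\binom nk\frac{n!}{(n-k)!\,n^k}\Big(\frac{\mu s}2\Big)^k .
\]
Let $\chi$ be $(1-\delta)/n$ times an independent $\chi^2$ variable with $N$ degrees of freedom. Since $\mathbb P(\chi\le1)\ge1/2$, monotonicity gives
\[
\Big(1+\frac{2(1-\delta)nV}{D^2}\Big)^{-N/2}=\E_\chi e^{-s^2\chi V}\le2\,\E_\chi\big[e^{-s^2\chi V}\one_{\chi\le1}\big].
\]
We bound $\Lambda$ by affine functions of slope $-\theta$, and accordingly take $\alpha=s^2\chi$ and $b=\theta s$.

\paragraph{The case $s\le s_0$.} We use $e^{n\Lambda(r)}\le\sum_{\theta=1\pm3\delta}e^{n\theta(1-r)}$, together with $n!/(n-k)!\le n^k$, $L_0\le1$ and $(k+1)^2\le C(1+\delta)^k$. For fixed $\theta$ and $\chi\le1$, the sum over $k$ is at most
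\[
Ce^{n\theta-nP/s}\big((1+\delta)\mu s/2+L_1^2\big)^n .
\]
Since $\E|g|=\mu$ and $\E|g|^3=2\mu$, we have $P=\theta s+\mu s^2(\chi-\theta^2)+O(s^3)$ and $L_1^2=1-\mu\theta s+O(s^2)$. The last display is thus at most $C\exp(-n\mu s(\chi-\frac12+O(\delta+s)))$. Furthermore,
\[
\E e^{-n\mu s\chi}=(1+2(1-\delta)\mu s)^{-N/2}=\exp\big(-n\mu s(1+O(\delta+s+1/n))\big).
\]
The constants in the $O(\cdot)$ terms do not depend on $\delta$. Hence there is $s_0>0$ such that $\mathcal R(D)\le Ce^{-n\mu s/4}$ whenever $s,\delta\le s_0$.

\paragraph{The case $s_0\le s\le n^C$.} We show that $\mathcal R(D)$ is exponentially small, so the factor $(k+1)^2$ may be dropped. On $(0,1]$, the density of $\chi$ is at most $e^{\delta n}\chi^{-5/2}(\chi e^{1-\chi})^{n/2}$. We bound the product of this density and the sum over $k$. Put $\gamma:=s\sqrt\chi$ and $\gamma_0:=e^{-2}/(1+1/s_0)$.

If $\gamma\le\gamma_0$, take $\theta=0$ in the second bound on $\Lambda$. As $\sum_kw_k\le(1+s)^n$ and $\sqrt\chi(1+s)\le e^{-2}$, the product is at most
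\[
e^{(1+5\delta)n}\chi^{-5/2}\big(\sqrt\chi(1+s)\big)^n\le e^{(1+5\delta)n}(1+s)^5e^{-2(n-5)},
\]
which is exponentially small.

If $\gamma\ge\gamma_0$, take $\theta=\sqrt\chi$. Then $\alpha=\gamma^2$ and $b=\gamma$, so that $P,L_0,L_1$ depend only on $\gamma$. Using $1/(n-k)!\le e^{DP}(DP)^{k-n}$ and $n!\le3\sqrt n(n/e)^n$, we get
\[
\sum_kw_k(D)\,e^{-DP}L_0^kL_1^{2(n-k)}\le3\sqrt n\,e^{-n}\Big(\frac{\mu sL_0}2+\frac{sL_1^2}P\Big)^n .
\]
Multiply by $e^{n(4\delta+(1+\chi)/2)}$ and by the density of $\chi$. The product is at most
\begin{equation}\label{eq:Q}
3\sqrt n\,e^{5\delta n}\chi^{-5/2}\,\mathcal Q(\gamma)^n,\qquad \mathcal Q(\gamma):=\frac{\mu\gamma L_0}2+\frac{\gamma L_1^2}P,
\end{equation}
and $1/\chi\le s^2/\gamma_0^2$ is moderate.

To bound $\mathcal Q$, let $\psi(z):=\E e^{-z^2-z|g|}$. Integration by parts gives
\[
0\le\E\big[|g|e^{-z^2-z|g|}\big]=\mu e^{-z^2}-z\psi(z),\qquad\text{whence}\qquad \psi'(z)=-z\psi(z)-\mu e^{-z^2}.
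\]
Thus $P=\mu-\mu e^{-\gamma^2}+\gamma\psi(\gamma)$, and its derivative is $\psi(\gamma)+\gamma(\mu e^{-\gamma^2}-\gamma\psi(\gamma))\ge\psi(\gamma)$. It follows that $P\ge\int_0^\gamma\psi=\gamma L_1$. Moreover,
\[
\frac{\mu\gamma L_0}2=\int_0^\gamma\Big(1-\frac z\gamma\Big)\mu e^{-z^2}dz,\qquad L_1=1+\int_0^\gamma\Big(1-\frac z\gamma\Big)\psi'(z)\,dz .
\]
Therefore
\[
\mathcal Q(\gamma)\le\frac{\mu\gamma L_0}2+L_1=1-\int_0^\gamma\Big(1-\frac z\gamma\Big)z\psi(z)\,dz .
\]
The right-hand side decreases with $\gamma$ and is less than $1$ at $\gamma_0$. Since $\gamma_0$ does not depend on $\delta$, the bound \eqref{eq:Q} is exponentially small once $\delta$ is small enough. \qed

\subsection{Proof of Proposition \ref{prop:transfer}}

Write $A_i=\alpha_iyy^T+B_i$, where $\alpha_i$ is standard normal and $B_i$ is an independent standard Gaussian vector in $\cH$. With $b_i:=q\alpha_i$,
\[
f(\Theta(x))=\frac{F(xx^T)}{q+(y^Tx)^2},\qquad F(X):=\sum_{i=1}^m|\langle B_i,X\rangle-b_i| .
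\]
The subgradients of $F$ are the matrices $2(K-S_0)$, where $K$ is a slope \eqref{eq:slope} of these $m$ atoms and $S_0:=\frac12\sum_i\sign(b_i)B_i$. The stationarity equation for $f\circ\Theta$ is therefore
\begin{equation}\label{eq:true}
Kx=\big(S_0+\tfrac12f(\Theta(x))\,yy^T\big)x .
\end{equation}
Suppose that it holds with $n$ active atoms, linearly independent vectors $B_ix$, and $0<u_i<1$ for $i\in I$. The derivative of $f\circ\Theta$ in a direction $d\ne0$ is then a positive multiple of
\[
\sum_{i\in I}\big(|d^TB_ix|-(2u_i-1)\,d^TB_ix\big)>0 .
\]
So $\Theta(x)$ is a sharp local minimum of $f$. It is spurious because $m-n$ residuals are nonzero.

We now build the coupling. Each estimate below holds with probability $1-o(1)$. Let $\tau:=n^2\sqrt m$. Call an atom \textit{small} if $|b_i|\le\tau$, and \textit{large} otherwise. The $b_i$ have intensity $e^{-b^2/(2q^2)}$. The total variation distance between a binomial law of success probability $p$ and the Poisson law with the same mean is at most $p$. The small atoms can thus be coupled to agree with those of $\Pi$, except with probability $O(\tau/m+\tau^3/m^2)=o(1)$. In both models, every large atom satisfies $|b_i|>\sqrt{mn}\,\|B_i\|$. The two models therefore have the same active atoms and slopes at $xx^T$ whenever $\|x\|^2\le\sqrt{mn}$, which covers all regular vertices.

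The number $m_0$ of small atoms satisfies $|m_0-2\tau|\le n\sqrt\tau$. Realize the large $|\alpha_i|$ as the first $m-m_0$ terms of an i.i.d.\ sequence independent of the small atoms and of $\Pi$. Define $2\sigma\beta$ as the sum of the first $m-\lfloor2\tau\rfloor$ terms. Then $\beta$ is independent of $\Pi$, $\beta=(\mu+o(1))\sqrt m$, and $|f(0)-2\sigma\beta|\le n^Cm^{1/4}$.

Condition on the above variables, leaving only the large $B_i$ random. Then $S_0$ is Gaussian in $\cH$, with covariance $\frac14(m-m_0)\mathrm{Id}$ and with a mean of norm at most $n^2\sqrt\tau$. This law is at negligible total variation distance from that of $\sigma W$. We may thus arrange that $S_0=\sigma W$, with $W$ independent of $(\Pi,\beta)$.

Let $x$ be a regular vertex. By convexity, $F(xx^T)-F(0)$ lies between $-2x^TS_0x$ and $2x^T(K-S_0)x$, so it is $O(n^Cm)$. Since $(y^Tx)^2$ is negligible, $f(\Theta(x))-f(0)$ is moderate. The right-hand sides of \eqref{eq:true} and (V3) therefore differ by at most $n^Cm^{1/4}|t|\,\|x\|$, which is a negligible multiple of $\|x\|$. By (V2), a negligible change of $(u_i)_{i\in I}$ makes \eqref{eq:true} hold. By (V3), the new values remain in $(0,1)$. \qed

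\subsection{Proof of Proposition \ref{prop:upper}}

\paragraph{Localization.} Let $\mathcal E$ be the event that
\[
\Big|\frac1{\mu m}\sum_i|\langle A_i,M\rangle|-\|M\|\Big|\le4m^{-1/4}\|M\|\qquad\text{for all symmetric }M .
\]
Gaussian concentration and an $m^{-1/4}$-net of the unit sphere show that $\mathbb P(\mathcal E)\to1$. The origin is not a local minimum, since $f(zy)=(1-z^2)f(0)$ for $|z|\le1$. Let $x$ be a spurious local minimum, define $a,v,t$ as before, and put $M:=xx^T-yy^T$ and $\hat M:=M/\|M\|$. The first-order condition reads $Hx=0$, where $H=\sum_is_iA_i$, $s_i\in[-1,1]$, and $s_i=\sign\langle A_i,M\rangle$ outside the set $I$ of vanishing residuals.

On $\mathcal E$, we have $\|H\|\le\mu m(1+4m^{-1/4})$ and $\langle H,\hat M\rangle\ge\mu m(1-4m^{-1/4})$. Hence $H/(\mu m)\approx\hat M$, which is a form of the sign-RIP of \cite{ma}, and so $\hat Mv\approx0$. Now
\[
\|Mv\|^2=(a-t^2)^2+t^2(1-t^2),\qquad \|M\|^2=\|Mv\|^2+1-t^2 .
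\]
It follows that $t^2<1$ and that $t$ and $a$ are negligible. We restrict $x$ to this region.

\paragraph{Counting.} Apply \eqref{eq:kr} to the equations $\langle A_i,M\rangle=0$ $(i\in I)$ and $Hx=0$, in the unknowns $x$ and $(s_i)_{i\in I}$. Surjectivity holds because $M\ne0$, $x\ne0$, and some residual is nonzero. By nondegeneracy, the matrix $J$ with rows $(A_iv)^T$, $i\in I$, almost surely has full row rank. In particular, $|I|=n-k$ with $k\ge0$. The absolute Jacobian is
\[
(2a)^{n-k}\det(JJ^T)\,\big|\det H|_{\ker J}\big| .
\]
It vanishes if $k=n$, because $Hx=0$, so we assume that $k<n$. On the manifold where the residuals indexed by $I$ vanish, $f$ agrees near $x$ with the smooth function $z\mapsto\langle H,zz^T-yy^T\rangle$, which is stationary at $x$. Thus $H$ is positive semidefinite on $\ker J$.

The density of the active residuals at $0$, times the volume of $[-1,1]^I$, is $(1+o(1))\mu^{n-k}$. Condition on $g_i:=\langle A_i,\hat M\rangle$ for all $i$, which fixes the signs $s_i$ for $i\notin I$. Then
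\[
H=\|s\|\big(G+\beta(avv^T-yy^T)\big),\qquad \beta:=\frac{\sum_i|g_i|}{\|s\|\,\|M\|},
\]
where $G$ is a standard Gaussian vector in $M^\perp$. We have $\|s\|/\sqrt m\approx1$, and of the event $\mathcal E$ we keep only the consequence $\beta/\sqrt m\approx\mu$. The equation $Hx=0$ reads $Gv=-\beta(av-ty)$. The covariance of $Gv$ is $\Sigma-(\hat Mv)(\hat Mv)^T$, which is at most $\Sigma$ and differs negligibly from it. The density of $Hx$ at $0$ is therefore at most
\[
(1+o(1))\,(ma)^{-n/2}\pi^{-(n-1)/2}\phi(\lambda)\,e^{-\beta_0^2t^2},\qquad\text{where now}\quad\lambda:=\beta_0a,
\]
for a deterministic $\beta_0\le\beta$ with $\beta_0/\sqrt m\approx\mu$.

Given $G$, the rows of $J$ are jointly Gaussian with negligible means $s_iGv/\|s\|$. Their joint covariance is at most that of independent $N(0,\Sigma)$ rows, and differs negligibly from it. Their density is thus at most $1+o(1)$ times that of $(1+n^{-3})J_1\Sigma^{1/2}$, where $J_1$ has independent standard normal entries and is independent of $G$. We replace $J$ by this matrix. We have
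\[
\det(J_1\Sigma J_1^T)\le2^{1-(n-k)}\det(J_1J_1^T),\qquad \E\det(J_1J_1^T)=n!/k!,
\]
and $\ker J_1$ is uniformly distributed and independent of $\det(J_1J_1^T)$. There are at most $m^{n-k}/(n-k)!$ choices of $I$. The minima with a given $k$ therefore contribute to $\E[\mathcal N\one_{\mathcal E}]$ at most
\begin{equation}\label{eq:upper}
(1+o(1))\binom nk\frac{2\kappa_{n-1}}{\sqrt\pi}\iint\lambda^{n-k-1}\phi(\lambda)\,e^{-\beta_0^2t^2}\,\mathcal D_k\,d\lambda\,dt .
\end{equation}
Here $\mathcal D_k$ is the conditional mean of the determinant of $H/\|s\|$ on $\ker J$, restricted to the event that this form is positive semidefinite.

For $k=0$ we have $\mathcal D_0=1$, and \eqref{eq:upper} is at most
\[
(1+o(1))\frac{2\kappa_{n-1}}{\beta_0}\cdot\frac{2^{n/2-1}\Gamma(n/2)}{\sqrt{2\pi}}=(1+o(1))\sqrt{\frac{\pi n2^n}{8m}} .
\]

For $k\ge1$, let $R:=\|G+\beta avv^T\|$. If the form is positive semidefinite, then its determinant is at most $R^k$. Moreover, the unit vector along $\Sigma^{-1/2}y$ then has a projection on $\ker J_1$ of squared norm at most $2R/\beta_0$. Given $G$, this has probability at most $(CnR/\beta_0)^{k/2}$. Thus $\mathcal D_k\le(Cn/\beta_0)^{k/2}\,\E R^{3k/2}$.

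Given $Gv$, we have $R\le\|G'\|+C(\lambda+\beta_0|t|)$, where $G'$ is centered Gaussian with covariance at most the identity. The average of $\E R^{3k/2}$ with respect to the weight $\lambda^{n-k-1}\phi(\lambda)e^{-\beta_0^2t^2}$ on $(0,\infty)\times\R$ is therefore at most $(Cn)^{3k/2}$. Also, $\int_0^\infty\lambda^{n-k-1}\phi\le\int_0^\infty\lambda^{n-1}\phi$. Hence \eqref{eq:upper} is at most $(Cn^3/\sqrt{\beta_0})^k$ times the bound for $k=0$. The sum of these factors over $k\ge1$ is negligible. \qed

\end{document}
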